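\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\loss}{\textnormal{loss}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{op}{Open Problem}

\title{When Are Local Minima Wardrop Equilibria?\\ From Congestion Games to the Critical Width of Deep Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deep neural network (DNN) with non-negative normalized weights routes mass from its $d$ inputs to its $C$ outputs, and can therefore be viewed as a congestion game. Vesseron, Redko and Laclau stated that, for power losses and hidden layers of width at least $C$, the local minima of such a network are Wardrop equilibria. In this paper, we extend this correspondence to all smooth convex output-wise losses and find the width that it requires. We first show that, in the space of weights, it can fail at any width unless one discards the minima that can be escaped without changing the predictor. For the remaining minima the answer does not depend on the depth. Let $m=\min(C,d)\geq3$. If $\max(C,d)>\binom{m}{\lfloor m/2\rfloor}$, the correspondence holds if and only if every hidden layer has more than $\binom{m}{\lfloor m/2\rfloor}$ neurons. In all other cases we determine the critical width up to an absolute constant; it is of order $Cd$ when $C$ and $d$ are polynomially related. Above the critical width, an equilibrium can be reached from any initialization without increasing the loss. We conclude with several open problems.
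\end{abstract}

\section{Introduction}
Explaining why non-convex training problems can be solved by local search is a long-standing goal of machine learning (ML), and game theory offers an appealing route towards it. In a non-atomic congestion game, a population of infinitesimal players selects paths in a graph. The states in which nobody wishes to deviate, called Wardrop equilibria, minimize a convex potential \cite{wardrop,beckmann}. If the local minima of a deep neural network (DNN) are equilibria of such a game, then they all have the same quality.

This programme was put forward by Vesseron, Redko and Laclau \cite{vrl}. They associate a congestion game to a linear DNN with non-negative normalized weights, $d$ inputs and $C$ outputs. Their main theorem asserts that every local minimum is a Wardrop equilibrium when the loss is a positive combination of $\beta$-th powers of the outputs and all hidden layers have at least $C$ neurons. Their proof treats local minima with respect to the \emph{product} of the weight matrices. Training, however, acts on the weights themselves, and the sign constraints turn out to make the two notions very different.

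In this paper, we establish the correspondence in the space of weights, for general convex losses and with a sharp condition on the width. First, we give a small example in which the assertion of \cite{vrl}, read in the space of weights, fails for arbitrarily wide networks. This leads us to \emph{stable} local minima, which remain local minima when the weights are moved without changing the predictor. Second, we determine how wide a network must be for its stable local minima to be its Wardrop equilibria. The answer is exact when one of $C,d$ is large compared to the other, and tight up to an absolute constant otherwise. For instance, with $784$ inputs and $10$ outputs the necessary and sufficient width is $253$ at every depth, whereas $10$ neurons suffice for unconstrained weights. Third, we identify situations in which width $C$ is enough for all local minima and all our losses.

Section 2 discusses earlier work, and Section 3 recalls the required notions. Our results are stated in Section 4, with the longer proofs deferred to the Appendix. Section 5 lists questions that remain open.

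\section{Related work}
We review three lines of research and indicate what we borrow from each.

\paragraph{Analysis of DNNs' loss surface}
Unconstrained linear DNNs have no sub-optimal local minima for the squared loss \cite{kawaguchi}. Laurent and von Brecht \cite{laurent} proved this for every differentiable convex loss when the width is at least $\min(C,d)$. The role of openness of the parametrization in such results is made explicit in \cite{nouiehed,levin}. Another approach looks for non-increasing paths to a global minimum \cite{haeffele,freeman,venturi,nguyen}, and local minima that can be escaped along such paths are studied in \cite{petzka}. We use the usual strategy of this approach, which is to free neurons without changing the predictor and then solve a convex problem. The closest upper bound is that of Haeffele and Vidal \cite{haeffele}. Their dimension count for positively homogeneous factorizations gives, for a product of two matrices, a sufficient width of order $Cd$. Our bound holds at every depth under normalization constraints, stays bounded as $d\to\infty$ with $C$ fixed, and comes with a matching lower bound.

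\paragraph{Non-negative factorizations}
Spaces of stochastic factorizations can be disconnected \cite{mond}, and spaces of non-negative factorizations obey a universality theorem \cite{shitov}. Krone and Kubjas \cite{krone} study locally and infinitesimally rigid factorizations whose size equals the rank. We use their notions and the fact that infinitesimal rigidity implies local rigidity, but we need rigid factorizations whose size is far larger than the rank. Incomparability of supports is a known necessary condition for uniqueness \cite{laurberg}. Sperner's theorem has been applied to subsets of the inner index set in order to bound the Boolean rank \cite{decaen}. Zhang \cite{zhang} constructs spurious local minima in non-negative low-rank recovery for arbitrarily large search rank, in examples whose matrix dimension exceeds the search rank. We know of no earlier determination of the critical size as a function of the matrix dimensions.

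\paragraph{Game theory and ML}
Schuurmans and Zinkevich \cite{schuurmans} relate the KKT points of a DNN to the Nash equilibria of a game with finitely many players. The non-atomic game used below is the one of \cite{vrl}, except that we equip it with the classical marginal costs of \cite{beckmann}. We claim no novelty for this construction or for Lemma \ref{lem:game}.

\section{Background knowledge}
We now fix the notation and state the classical facts that we need.

\paragraph{Deep Neural Networks}
We consider fully connected linear networks with layers $0,\dots,L$, where $L\geq2$. Layer $l$ has $n_l$ neurons, with $n_0=d$ and $n_L=C$. The \emph{width} is $n=\min_{0<l<L}n_l$. The weights are $W=(W_1,\dots,W_L)$ with $W_l\in\R^{n_l\times n_{l-1}}$, and the network computes $x\mapsto b(W)x$, where
$$b(W)=W_L\cdots W_1.$$
The weight of an input--output path is the product of the weights of its edges, and $z_W$ is the vector of all path weights. Thus $b(W)_{ki}$ is the total weight of the paths from $i$ to $k$. A matrix is \emph{stochastic} if it is non-negative and each column sums to one. We write $e_k$ for the standard basis vectors and $\one$ for the all-ones vector. Norms and inner products of matrices are the Frobenius ones.

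\paragraph{Congestion Games}
In a non-atomic congestion game, each population of players distributes its mass over a set of paths. The congestion of an edge is the mass using it, weighted by consumption rates. The cost of an edge is a non-negative, continuous, non-decreasing function of its congestion, and the cost of a path is the sum of its edge costs weighted by the same rates. A distribution is a \textbf{Wardrop equilibrium} if every population uses only its cheapest paths.

\medskip
We rely on the following results.
\begin{enumerate}[leftmargin=1cm]
\item[\textbf{P1.}] (LYM inequality \cite{lubell}.) If $\mathcal A$ is a family of pairwise incomparable subsets of $\{1,\dots,m\}$, then $\sum_{S\in\mathcal A}\binom{m}{|S|}^{-1}\leq1$. In particular $|\mathcal A|\leq\binom{m}{\lfloor m/2\rfloor}$, which is Sperner's theorem.
\item[\textbf{P2.}] A connected semialgebraic subset of a Euclidean space is path-connected \cite[Sections 2.4--2.5]{bcr}.
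\end{enumerate}

\section{Main contributions}
We first describe the model and its game. We then explain why a notion of stability is needed, state the main theorem and derive its consequences.

\subsection{Problem setup}
The assumptions are numbered as in \cite{vrl}.
\begin{enumerate}[leftmargin=1cm]
\item[\textbf{A1.}] Every $W_l$ is stochastic.\footnote{We normalize the outgoing weights of each neuron. This is the convention used in the proofs of \cite{vrl}, and it makes $z_W$ a distribution of players. Our references to \cite{vrl} follow its arXiv version.}
\item[\textbf{A2.}] The training inputs $x^1,\dots,x^M$ belong to $\R_+^d$.
\item[\textbf{A3.}] $n\geq C$.
\item[\textbf{A4.}] $\loss(W)=f(b(W))$, where $f(P)=\sum_{j,k}\ell_k^j\big((Px^j)_k\big)$ and each $\ell_k^j:\R_+\to\R$ is convex and continuously differentiable.
\end{enumerate}
We assume \textbf{A1}, \textbf{A2} and \textbf{A4} throughout, and \textbf{A3} only where stated. The main theorem of \cite{vrl} concerns the \emph{power losses} $\ell_k^j(\xi)=A_k^j\xi^\beta$ with $A_k^j>0$ and $\beta\geq2$.

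Let $\cW$ be the set of weights satisfying \textbf{A1}, and let $\cB$ be the set of stochastic $C\times d$ matrices. Local minima of the loss are taken relative to $\cW$. The sets $b^{-1}(P)\subseteq\cW$ are called \emph{fibers}. We put
$$m=\min(C,d),\qquad D=\max(C,d),\qquad \sigma=\binom{m}{\lfloor m/2\rfloor}.$$

Shallow networks embed in deep ones as follows. Let $E$ denote a matrix, of the size required by the context, whose $h$-th column is $e_h$ if $h$ does not exceed the number of rows and $e_1$ otherwise. For stochastic $U\in\R^{C\times r}$ and $V\in\R^{r\times d}$ with $r\leq n$, set
$$\Theta(U,V)=(EV,E,\dots,E,UE)\in\cW.$$
Then $b(\Theta(U,V))=UV$. When $n\geq m$, we define $\Sigma(P)=\Theta(I_C,P)$ if $C\leq d$ and $\Sigma(P)=\Theta(P,I_d)$ otherwise. The map $\Sigma:\cB\to\cW$ is affine and satisfies $b(\Sigma(P))=P$.

\subsection{Analysis of linear DNNs}
The game has one population of mass one for each input $i$. A player follows a path of the network from $i$ to some output $k$, free of charge. The player then crosses $M$ edges attached to this output, consuming the $j$-th one at rate $x_i^j$. We give this edge the cost $(\ell_k^j)'(\xi)+\kappa$, where $\kappa\geq0$ is a common constant making all costs non-negative. For a power loss and $\kappa=0$, this is $\beta$ times the cost $\ell_k^j(\xi)/\xi$ of \cite{vrl}, so the two games have the same equilibria. We call $W$ a Wardrop equilibrium when $z_W$ is one.

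\begin{lemma}\label{lem:game}
A point $W\in\cW$ is a Wardrop equilibrium if and only if $b(W)$ minimizes $f$ on $\cB$. If $n\geq m$, this holds if and only if $W$ is a global minimum of the loss.
\end{lemma}
\begin{proof}
Let $P=b(W)$. The $j$-th edge attached to output $k$ has congestion $(Px^j)_k$, so every path from $i$ to $k$ costs $\nabla f(P)_{ki}+\kappa\sum_jx_i^j$. Hence $W$ is an equilibrium exactly when each column of $P$ is supported on the smallest entries of the same column of $\nabla f(P)$. This means that $\langle\nabla f(P),P'-P\rangle\geq0$ for all $P'\in\cB$, which characterizes the minimizers of the convex function $f$. If $n\geq m$, then $b(\cW)=\cB$.
\end{proof}

The proof of \cite[Theorem 1]{vrl} assumes that $b(W)$ is a local minimum of $f$ on $\cB$, and under that reading the theorem follows from Lemma \ref{lem:game}. A local minimum in $\cW$ need not have this property, since $b$ is not an open map. No amount of width repairs this.

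\begin{proposition}\label{prop:example}
Let $C=d=3$. There are a sample and a power loss with $\beta=2$ for which every architecture of width $n\geq2$ has a local minimum that is not a Wardrop equilibrium.
\end{proposition}
\begin{proof}
Take $x^1=(1,1,0)$, $x^2=(1,0,1)$, $x^3=(4,1,1)$ and $A^1=(4,16,2)$, $A^2=(16,4,2)$, $A^3=(1,1,2)$. Let $W=\Theta(U,V)$ and $P=UV$, where
$$U=\begin{pmatrix}1/2&0\\1/2&0\\0&1\end{pmatrix},\qquad V=\begin{pmatrix}1&0&0\\0&1&1\end{pmatrix}.$$
Then $Px^1=Px^2=(\frac12,\frac12,1)$ and $Px^3=(2,2,2)$, which gives
$$\tfrac12\nabla f(P)=\begin{pmatrix}18&4&10\\18&10&4\\20&6&6\end{pmatrix}=\one\,(18,6,6)+R,\qquad R=\begin{pmatrix}0&-2&4\\0&4&-2\\2&0&0\end{pmatrix}.$$
The second population uses output $3$ although output $1$ is cheaper, so $W$ is not an equilibrium.

Let $W'\in\cW$ be close to $W$. Write $u_h$ for the columns of $W'_L$ and $v_h^\top$ for the rows of $W'_{L-1}\cdots W'_1$. For $h\neq2$, the vector $u_h^\top R$ is close to $(0,1,1)$ and its first entry is $2(u_h)_3\geq0$, so it is non-negative. Likewise $Rv_2$ is close to $(2,2,0)$ and its last entry is $2(v_2)_1\geq0$. Since $\langle R,P\rangle=0$, convexity gives
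$$\loss(W')-\loss(W)\geq2\langle R,b(W')\rangle=2\sum_hu_h^\top Rv_h\geq0.\qedhere$$
\end{proof}

The example imitates the pooling equilibria of signalling games \cite{pawlowitsch}. In a wide network such a minimum is only an apparent obstacle, as idle neurons can be redirected at no cost. We therefore call a local minimum $W$ \textbf{stable} if every point joined to $W$ by a path inside its fiber is again a local minimum. Strict local minima and global minima are stable.

If $D\leq\sigma$, let $s$ be the smallest positive integer such that $\binom ms\geq D$. Define
$$(n_-,n_+)=\begin{cases}(\sigma,\ \sigma+1)&\text{if }D>\sigma,\\[4pt]
\Big(\dfrac{Cd}{400s},\ \min\Big\{\sigma+1,\dfrac{3Cd}{2s}\Big\}\Big)&\text{if }D\leq\sigma.\end{cases}$$
We can now state our main result.

\begin{theorem}\label{thm:main}
Let $m\geq3$ and consider any architecture of width $n$ and depth $L\geq2$.
\begin{enumerate}
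\item Suppose $n\geq n_+$. For every sample and every loss satisfying A2 and A4, the stable local minima are exactly the Wardrop equilibria. Moreover, all sublevel sets of the loss are path-connected, and every $W\in\cW$ is joined to a Wardrop equilibrium by a path in $\cW$ along which the loss does not increase.
\item Suppose $n\leq n_-$. For every $\beta\geq2$, there are a sample of size $d$ and a power loss of exponent $\beta$ with a stable local minimum $W^0$ that is not a Wardrop equilibrium. Moreover, no path in $\{W:\loss(W)\leq\loss(W^0)\}$ joins $W^0$ to an equilibrium. The same holds for the squared loss with suitable targets.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof sketch]
The complete proof is in the Appendix. For the first part, we show that every fiber is connected. Say $m=C$, and attach to each neuron of the last hidden layer the set of outputs that it feeds. If one of these sets contains another, or if an output lies in more than $D$ of them, an edge can be removed without changing the predictor. When no removal is possible, \textbf{P1} shows that some neuron is free. Free neurons are used to build one private lane for each output, layer after layer, which leads to $\Sigma(P)$. On the image of $\Sigma$ the problem is convex.

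For the second part, we construct factorizations with $n$ terms that are isolated up to scaling, and place the optimal predictor just outside their reach. A largest family of incomparable sets gives the exact bound. The bound of order $Cd/s$ comes from incidences between points and lines of the hexagonal lattice, whose rigidity follows from an identity between sums of squares.
\end{proof}

Thus the critical width equals $\sigma+1$ when $D>\sigma$, and is of order $Cd/s$ otherwise. If $D\leq m^a$ for a fixed integer $a$, then $s\leq a+1$ for large $m$, and the critical width is of order $Cd$. We also obtain the optimal replacement for \textbf{A3} among width conditions that involve only $C$.

\begin{corollary}
Fix $C\geq3$ and the sizes of the hidden layers. Stable local minima are Wardrop equilibria for all $d\geq3$, all samples and all losses if and only if $n>\binom{C}{\lfloor C/2\rfloor}$. This remains true if only power losses are allowed.
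\end{corollary}
\begin{proof}
We always have $n_+\leq\sigma+1\leq\binom{C}{\lfloor C/2\rfloor}+1$. For the converse, take $d>\binom{C}{\lfloor C/2\rfloor}$.
\end{proof}

The next result gives cases in which \textbf{A3} suffices and stability is not needed.

\begin{theorem}\label{thm:ordinary}
Assume A1--4. A local minimum $W$ is a Wardrop equilibrium in each of the following cases:
\begin{enumerate}
\item $W_L$ has no zero entry;
\item $C=2$ and $b(W)$ has no zero row;
\item $C=2$ and the loss is a power loss.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof sketch]
Following \cite{laurent}, we apply the first-order conditions at all nearby points of the fiber, which are local minima as well. The hypotheses ensure that enough such points satisfy \textbf{A1}. Details are in the Appendix.
\end{proof}

Consequently, \cite[Theorem 1]{vrl}, read in the space of weights, is true for $C\leq2$ (the case $C=1$ being trivial) and false for every $C\geq3$.

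\subsection{Learning with the squared loss}
In classification, the labels $y^j$ are standard basis vectors and a usual choice is $\ell_k^j(\xi)=(\xi-y_k^j)^2$. This loss is treated in \cite{vrl} for two classes only. For more classes we obtain the following.

\begin{corollary}
Let $C\geq3$, $n\geq C$ and $d>\binom{C}{\lfloor C/2\rfloor}$. The stable local minima of the squared loss are global for all classification samples if and only if $n>\binom{C}{\lfloor C/2\rfloor}$.
\end{corollary}
\begin{proof}
Sufficiency follows from Theorem \ref{thm:main} and Lemma \ref{lem:game}. If $n\leq\sigma$, the proof of Theorem \ref{thm:main} (see Lemma \ref{lem:trap}) gives a non-global stable local minimum for $f(P)=\|P-P^*\|^2$, with $P^*\in\cB$ rational. Let $N$ be a common denominator of its entries, and take $NP^*_{ki}$ copies of the example $(e_i,e_k)$ for all $i,k$. The squared loss of this sample is $N\|P-P^*\|^2$ plus a constant.
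\end{proof}

\subsection{Extension to DNNs with ReLUs}
Under \textbf{A1} and \textbf{A2} all pre-activations are non-negative, so a ReLU acts as the identity. All our statements therefore hold unchanged for ReLU networks satisfying these assumptions. The model of \cite{vrl} with randomly failing paths evaluates the loss on outputs multiplied by a constant $\rho>0$. Replacing $\ell_k^j(\xi)$ by $\ell_k^j(\rho\xi)$ preserves both \textbf{A4} and the class of power losses, so that model has the same critical width. We make no claim about ReLU networks with signed weights.

\section{Open problems}
Our results suggest three directions for further work.

\paragraph{Sharp constants}
When $D\leq\sigma$, our two bounds differ by a factor of up to $600$, which we did not try to optimize.
\begin{op}
For $C=d$, does the critical width divided by $d^2$ converge, and if so to which limit?
\end{op}

\paragraph{Other architectures}
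The game makes sense on any directed acyclic graph, whereas our proof uses fully connected layers.
\begin{op}
Characterize the graphs on which stable local minima are Wardrop equilibria for every sample and every loss.
\end{op}

\paragraph{Training dynamics}
Theorem \ref{thm:main} describes the worst case of the landscape. It does not say which minima an algorithm finds.
\begin{op}
What width is needed for projected gradient descent, started at random weights, to approach a Wardrop equilibrium with high probability?
\end{op}

\newpage
\noindent{\Large\textbf{Appendix}}

\section*{Proof of Theorem \ref{thm:main}, part 1}
We begin with the only step that uses the value of $n_+$. Note that if $D\leq\sigma$, then $s\leq m/2$.

\begin{lemma}\label{lem:count}
Let $\mathcal A$ be a family of pairwise incomparable non-empty subsets of $\{1,\dots,m\}$ such that every element lies in at most $D$ members. Then $|\mathcal A|<n_+$. In particular, $m<n_+$.
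\end{lemma}
\begin{proof}
By \textbf{P1}, $|\mathcal A|<\sigma+1$. Suppose $D\leq\sigma$. The sizes of the members sum to at most $mD=Cd$, so at most $Cd/s$ members have size at least $s$. By \textbf{P1} and $s\leq m/2$, the number of smaller members is at most $\binom m{s-1}<D\leq Cd/(2s)$. Hence $|\mathcal A|<3Cd/(2s)$. The last claim follows by taking the family of singletons.
\end{proof}

For the moment we drop the normalization and keep only non-negativity.

\begin{lemma}\label{lem:layer}
Let $r\geq n_+$, $U^0\in\R_+^{m\times r}$ and $V\in\R_+^{r\times D}$. Within the set
$$\{(U,T)\in\R_+^{m\times r}\times\R_+^{r\times r}:\ UTV=U^0V\},$$
there is a path from $(U^0,I_r)$ to a pair $([I_m\ 0],T)$ in which the last $r-m$ rows of $T$ vanish.
\end{lemma}
\begin{proof}
Let $u_h$ be the columns of the current $U$, let $S_h$ be their supports, and let $t_h$ be the rows of $T$. Say that row $k$ is \emph{settled at column $g$} if $u_g=e_k$ and row $k$ of $U$ has no other non-zero entry. The following continuous moves preserve non-negativity and the product $UTV$.
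\begin{enumerate}[leftmargin=1.2cm]
\item[\textbf{M1.}] If $g\neq h$ and $\emptyset\neq S_g\subseteq S_h$, replace $u_h$ by $u_h-\epsilon u_g$ and $t_g$ by $t_g+\epsilon t_h$. Increase $\epsilon$ from $0$ until a further entry of $u_h$ vanishes.
\item[\textbf{M2.}] If a row of $U$ has more than $D$ non-zero entries, the corresponding rows of $TV$ are linearly dependent. Choose a dependence with a negative coefficient, and move this row of $U$ along it until a further entry vanishes.
\item[\textbf{M3.}] If $u_g=0$, choose any $k$. Shrink $t_g$ to zero, then raise $u_g$ to $e_k$, then use \textbf{M1} with this $g$ to erase the other entries of row $k$.
\end{enumerate}
Moves \textbf{M1} and \textbf{M2} reduce the number of non-zero entries of $U$. In $U$ they alter only non-zero entries lying in rows with at least two such entries, so settled rows stay settled. Move \textbf{M3} settles row $k$ at column $g$ and leaves the other settled rows in place.

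Apply \textbf{M1} and \textbf{M2} until neither is possible. The supports of the non-zero columns are then distinct and satisfy the hypotheses of Lemma \ref{lem:count}. Hence some column is zero, and \textbf{M3} settles a new row. After at most $m$ such rounds all rows are settled, and the remaining $r-m\geq1$ columns are zero.

Move \textbf{M3} can also relocate a settled row to any zero column. For $k=1,\dots,m$ in turn, if $u_k\neq e_k$, we vacate column $k$ in this way when it is occupied and then settle row $k$ there. This yields $U=[I_m\ 0]$. Finally, we shrink the last $r-m$ rows of $T$ to zero.
\end{proof}

The next lemma restores the normalization. Its first part is the usual rescaling of a weighted graph into a Markov chain.

\begin{lemma}\label{lem:flow}
\begin{enumerate}
\item If $W$ is a tuple of non-negative matrices with $b(W)\in\cB$, then $z_W=z_{\hat W}$ for some $\hat W\in\cW$.
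\item If $Z\subseteq\{z_W:W\in\cW\}$ is compact and connected, then $\{W\in\cW:z_W\in Z\}$ is connected.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Let $\pi(v)$ be the total weight of the paths from neuron $v$ to the output layer, with $\pi=1$ on the outputs. Then $\pi=1$ on the inputs too. If $\pi(v)>0$, multiply the weight of each edge $v\to v'$ by $\pi(v')/\pi(v)$. If $\pi(v)=0$, give $v$ any stochastic vector of outgoing weights. This defines $\hat W\in\cW$. Along a path on which $\pi>0$, the factors telescope to one. Any other path has weight zero for $W$. It also has weight zero for $\hat W$, because of the edge entering its first neuron with $\pi=0$.

2. Fix $W\in\cW$, and call a neuron active if it lies on a path of positive weight. We claim that $W'\in\cW$ satisfies $z_{W'}=z_W$ exactly when it agrees with $W$ on all edges leaving active neurons. Indeed, the weight of such an edge is the flow through the edge divided by the flow through its tail, so it is determined by $z_W$. Conversely, a path containing an inactive neuron enters the first of them by an edge of weight zero that leaves an active neuron. This proves the claim, so the level sets of $W\mapsto z_W$ on $\cW$ are convex.

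If the preimage of $Z$ were the union of two disjoint non-empty compact sets, each level set in it would lie in one of them. Their images would then split $Z$ into two disjoint non-empty compact sets, a contradiction.
\end{proof}

\begin{proof}[Proof of part 1]
We first show that every fiber is path-connected. Let $W\in\cW$ and $P=b(W)$, and suppose $C\leq d$. Apply Lemma \ref{lem:layer} with $U^0=W_L$ and $V=W_{L-1}\cdots W_1$, replacing $(W_L,W_{L-1})$ by $(U,TW_{L-1})$ along the path. At the end, $W_L=[I_m\ 0]$ and only the first $m$ rows of $W_{L-1}$ can be non-zero. Treat these rows as the last matrix of a network with one layer fewer, and repeat.

We obtain a path of non-negative tuples with constant product $P$. At its end, $W_1$ is $P$ padded with zeros and every other matrix is $I_m$ padded with zeros. This tuple has the same path weights as $\Sigma(P)$. If $C>d$, the same argument applied to $P^\top=W_1^\top\cdots W_L^\top$ again leads to a tuple with the path weights of $\Sigma(P)$.

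Let $Z$ be the set of path-weight vectors met along this path. By Lemma \ref{lem:flow}, its preimage in $\cW$ is connected. This preimage contains $W$ and $\Sigma(P)$, and it lies in $b^{-1}(P)$. As $W$ was an arbitrary point of the fiber, the fiber is connected. By \textbf{P2} it is path-connected.

Let $P^*$ minimize $f$ on $\cB$. Go from $W$ to $\Sigma(P)$ inside the fiber, and then follow $\Sigma((1-t)P+tP^*)$ for $t\in[0,1]$. On this segment the loss is convex and minimal at $t=1$, hence non-increasing. The endpoint is an equilibrium by Lemma \ref{lem:game}.

If $W$ is not an equilibrium, then $f(P^*)<f(P)$, so the loss is below $f(P)$ for every $t>0$. Thus $\Sigma(P)$ is not a local minimum, and $W$ is not a stable local minimum. Conversely, the fiber of an equilibrium consists of global minima, so equilibria are stable local minima. Finally, two points $W,W'$ of a sublevel set are joined within it through their fibers and the segment from $\Sigma(b(W))$ to $\Sigma(b(W'))$.
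\end{proof}

\section*{Proof of Theorem \ref{thm:main}, part 2}
A \emph{factorization of format $(a,n,a')$} is a pair $(U,V)\in\R_+^{a\times n}\times\R_+^{n\times a'}$ in which neither matrix has a zero row or a zero column. Its \emph{rescalings} are the pairs $(U\Lambda,\Lambda^{-1}V)$ with $\Lambda$ positive diagonal.

The factorization is \emph{rigid} if it has a neighbourhood, among non-negative pairs, in which every pair with product $UV$ is a rescaling. This is local rigidity in the sense of \cite{krone}. We call it \emph{blocked} if, for some such neighbourhood, $UV$ is also a limit of non-negative matrices that are not products of pairs from the neighbourhood. Both properties survive shrinking the neighbourhood, passing to $(V^\top,U^\top)$, rescaling, and multiplying the columns of $V$ by positive numbers. As before, $u_h$ denotes the $h$-th column of $U$ and $S_h$ its support.

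\begin{lemma}\label{lem:trap}
If a blocked factorization of format $(C,n,d)$ exists, the conclusion of part 2 holds for every architecture of width $n$.
\end{lemma}
\begin{proof}
By the invariances above, we may assume that $U$ and $V$ are stochastic. Let $P=UV$, and choose $\delta>0$ such that the neighbourhood in the definition contains all non-negative pairs within distance $2\delta$ of $(U,V)$. Let $\cK$ be the set of stochastic pairs at distance at most $\delta$ from $(U,V)$, and let $\cK_0$ consist of those at distance exactly $\delta$. The only stochastic rescaling of $(U,V)$ is $(U,V)$ itself. By compactness, there is thus $\eta>0$ with $\|U'V'-P\|\geq2\eta$ for all $(U',V')\in\cK_0$.

The set $\mathcal Q=\{U'V':(U',V')\in\cK\}$ is compact. We claim that $P$ lies in the closure of $\cB\setminus\mathcal Q$. Let $P_\nu\to P$ be as in the definition of a blocked factorization. For large $\nu$, write $P_\nu=\hat P_\nu\Lambda_\nu$ with $\hat P_\nu\in\cB$ and diagonal $\Lambda_\nu\to I$. If $\hat P_\nu=U'V'$ with $(U',V')\in\cK$ and $\nu$ is large, then $(U',V'\Lambda_\nu)$ lies within $2\delta$ of $(U,V)$ and has product $P_\nu$. This is impossible, which proves the claim.

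Since $\cB\setminus\mathcal Q$ is open in $\cB$, it contains matrices $P^*$ with positive rational entries arbitrarily close to $P$. Take $x^j=e_j$ for $j=1,\dots,d$ and $A_k^j=(P^*_{kj})^{1-\beta}$. Then $f(P^*)=d$. If $p$ and $p^*$ are stochastic vectors with $p^*>0$, then
$$\sum_k\frac{p_k^2}{p_k^*}=1+\sum_k\frac{(p_k-p_k^*)^2}{p_k^*}\geq1+\|p-p^*\|^2.$$
Jensen's inequality and $\beta\geq2$ therefore give
$$\sum_kp_k^*\Big(\frac{p_k}{p_k^*}\Big)^\beta\geq\Big(\sum_k\frac{p_k^2}{p_k^*}\Big)^{\beta/2}\geq1+\|p-p^*\|^2.$$
Summing over the columns, we get
\begin{equation}\label{eq:growth}
f(P')-f(P^*)\geq\|P'-P^*\|^2\qquad\text{for all }P'\in\cB.
\end{equation}
Furthermore,
$$f(P)-f(P^*)=\sum_{k,j:\,P_{kj}>0}P_{kj}^\beta(P_{kj}^*)^{1-\beta}-d\ \longrightarrow\ 0\qquad\text{as }P^*\to P.$$
The squared loss with targets $y^j=P^*e_j$ is $f(P')=\|P'-P^*\|^2$, and it has the same two properties. In either case, fix $P^*$ such that $\|P-P^*\|<\eta$ and $f(P)-f(P^*)<\eta^2$. By \eqref{eq:growth}, $f(U'V')>f(P)$ for all $(U',V')\in\cK_0$.

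Let $l$ be a hidden layer with $n_l=n$, and put $\Psi(W)=(W_L\cdots W_{l+1},\,W_l\cdots W_1)$. Then $\Psi(\Theta(U,V))=(U,V)$. Let $W^0$ minimize the loss on the compact set $\Psi^{-1}(\cK)$, so that $\loss(W^0)\leq f(P)$.

Consider any path from $W^0$ along which the loss is at most $\loss(W^0)$. It avoids $\Psi^{-1}(\cK_0)$, so it stays in $\Psi^{-1}(\cK\setminus\cK_0)$, which is open in $\cW$. Each of its points minimizes the loss on this open set and is thus a local minimum. In particular, $W^0$ is stable. Each of its points also has its product in $\mathcal Q$, whereas the unique minimizer $P^*$ of $f$ lies outside $\mathcal Q$. By Lemma \ref{lem:game}, none of these points is an equilibrium.
\end{proof}

It is enough to find rigid factorizations, since one extra column makes them blocked.

\begin{lemma}\label{lem:pad}
Suppose that there is a rigid factorization of format $(a,n,a')$ with $a\leq m$, $a'\leq D-1$ and $|S_1|\geq2$. Then there is a blocked factorization of format $(C,n,d)$.
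\end{lemma}
\begin{proof}
In any rigid factorization $(U,V)$, the supports $S_h$ are pairwise incomparable. Indeed, suppose that $S_g\subseteq S_h$ with $g\neq h$. Subtract $\epsilon u_g$ from $u_h$, and add $\epsilon$ times row $h$ of $V$ to row $g$. For small $\epsilon>0$, this preserves non-negativity and the product. It changes $u_h$ but not row $h$ of $V$, so it is not a rescaling.

Now consider $(U,[V\ e_1])$, whose product is $[UV\ u_1]$. Let $(U',[V'\ y])$ be a nearby non-negative pair such that $U'V'=UV$ and $U'y$ is supported in $S_1$. By rigidity, $(U',V')=(U\Lambda,\Lambda^{-1}V)$. By incomparability, $y$ is a multiple of $e_1$, so $U'y$ is a multiple of $u_1$. If $U'y=u_1$, then $y=\Lambda^{-1}e_1$, which shows that the extended factorization is rigid. If $|S_1|\geq2$ and $k\in S_1$, then no nearby pair has product $[UV\ \ u_1+\epsilon e_k]$ with $\epsilon>0$, so the extension is blocked.

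By transposition, appending the row $e_1^\top$ to $U$ also preserves rigidity, and it only enlarges $S_1$. Append rows until $U$ has $m$ of them, and then columns until $V$ has $D$ of them. At least one column is appended, so the result is blocked and has format $(m,n,D)$. Transpose it if $C>d$.
\end{proof}

We now give two families of rigid factorizations.

\begin{lemma}\label{lem:sperner}
For $m\geq3$ and $1\leq n\leq\sigma$, there is a rigid factorization of format $(a,n,n)$ with $a\leq m$ and $|S_1|\geq2$.
\end{lemma}
\begin{proof}
Let the columns of $U$ be the indicator vectors of $n$ distinct subsets of $\{1,\dots,m\}$ of size $\lceil m/2\rceil$. Delete the zero rows, and let $V=I_n$. If $(U',V')$ is close to $(U,V)$, the support of $u'_h$ contains $S_h$. If moreover $U'V'=U$, then $V'_{hg}>0$ forces $S_h\subseteq S_g$, that is, $h=g$. Hence $V'$ is positive diagonal and $(U',V')$ is a rescaling.
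\end{proof}

This construction spends one column of $V$ per neuron. The next one fixes about $q/4$ neurons per column. The matrix $G$ in its proof plays the role of a stress in rigidity theory.

\begin{lemma}\label{lem:lattice}
Let $q,\tau,K,n$ be positive integers with $K\leq q^{\tau-1}$ and $n\leq Kq^2$. There is a rigid factorization of format $(a,n,a')$ with $a\leq11\tau q$, $a'\leq K(4q-1)$ and $|S_1|=3\tau$.
\end{lemma}
\begin{proof}
\emph{Step 1: construction.} Choose $K$ distinct labels $\theta\in\{0,\dots,q-1\}^\tau$ with $\theta_1=0$. Let $H$ be any set of $n$ pairs $h=(\theta,p)$, where $\theta$ is one of these labels and $p\in\mathbb Z^3$ satisfies
$$p_1+p_2+p_3=0,\qquad 0\leq p_1,p_2\leq q-1.$$
With the index $r$ taken modulo $3$ and $1\leq t\leq\tau$, put
$$\lambda_r(p)=p_r-p_{r+1},\qquad \rho_{t,r}(h)=\theta_t+\lambda_r(p).$$
For every vector $p$ with zero sum, we have
\begin{equation}\label{eq:hex}
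\sum_r\lambda_r(p)=0,\qquad\sum_r\lambda_r(p)^2=3\|p\|^2.
\end{equation}
The columns of $U$ and the rows of $V$ are indexed by $H$. For integers $\alpha$ and labels $\phi$, define
$$U_{(t,r,\alpha),h}=\begin{cases}1&\text{if }\rho_{t,r}(h)=\alpha,\\0&\text{otherwise,}\end{cases}\qquad
V_{h,(r,\phi,\alpha)}=\begin{cases}1&\text{if }\theta=\phi\text{ and }p_r=\alpha,\\0&\text{otherwise,}\end{cases}$$
keeping only the non-zero rows of $U$ and the non-zero columns of $V$.

The functions $\rho_{t,1},\rho_{t,2},\rho_{t,3}$ take at most $3q$, $4q$ and $4q$ values, so $a\leq11\tau q$. The coordinates $p_1,p_2,p_3$ take at most $q$, $q$ and $2q-1$ values, so $a'\leq K(4q-1)$. Every column of $U$ has $3\tau$ non-zero entries.

Let $T_h$ be the support of row $h$ of $V$. The rectangles $S_h\times T_h$ are pairwise disjoint. Indeed, an entry of such a rectangle specifies $\theta$, one coordinate $p_{r'}$ and one difference $\lambda_r(p)$. These determine $p$, because a zero-sum vector with $\lambda_r=0$ is a multiple of a permutation of $(1,1,-2)$.

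\emph{Step 2: a certificate.} Define matrices $X$ and $Y$, of the same sizes as $U$ and $V$, by
$$X_{(t,r,\alpha),h}=(\rho_{t,r}(h)-\alpha)^2,\qquad Y_{h,(r,\phi,\alpha)}=\|\theta-\phi\|^2+3\tau(p_r-\alpha)^2.$$
They vanish on the supports of $U$ and $V$ respectively, and are positive elsewhere. We will find a matrix $G$ such that
\begin{equation}\label{eq:stress}
GV^\top=X,\qquad U^\top G=Y.
\end{equation}
This requires three facts.

(a) \emph{$X=X_0V^\top$ for some $X_0$.} As functions on $H$, the columns of $V$ span all sums $\sum_r\psi_r(\theta,p_r)$ with arbitrary functions $\psi_r$. Each row of $X$ is such a sum, since
$$(\theta_t-\alpha+\lambda_r)^2=(\theta_t-\alpha)^2+2(\theta_t-\alpha)(p_r-p_{r+1})+2p_r^2+2p_{r+1}^2-p_{r+2}^2.$$

(b) \emph{$Y=U^\top Y_0$ for some $Y_0$.} The span of the rows of $U$ contains every function of a single $\rho_{t,r}$. In particular it contains the constants and every function of $\lambda_r=\rho_{1,r}$. It therefore contains
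$$3p_r=\lambda_r-\lambda_{r-1},\qquad 9p_r^2=2\lambda_r^2+2\lambda_{r-1}^2-\lambda_{r+1}^2,$$
$$3\theta_t=\sum_r\rho_{t,r},\qquad 3\theta_t^2=\sum_r\rho_{t,r}^2-\sum_r\lambda_r^2.$$
Each column of $Y$ is a linear combination of these functions and a constant.

(c) \emph{$U^\top X=YV^\top$.} For $h=(\theta,p)$ and $h'=(\theta',p')$, identity \eqref{eq:hex} gives
$$(U^\top X)_{h,h'}=\sum_{t,r}\big(\theta_t-\theta'_t+\lambda_r(p-p')\big)^2=3\|\theta-\theta'\|^2+3\tau\|p-p'\|^2=(YV^\top)_{h,h'}.$$

These are the classical conditions for \eqref{eq:stress} to be solvable \cite{penrose}. Explicitly, let $\Pi$ be the orthogonal projector onto the column space of $U$, and let $G=(I-\Pi)X_0+\Pi Y_0$. Then $U^\top G=U^\top Y_0=Y$. Also $GV^\top=X+\Pi(Y_0V^\top-X)$, and the last term vanishes because $U^\top(Y_0V^\top-X)=0$ by (c).

\emph{Step 3: rigidity.} Suppose that non-negative pairs $(U_\nu,V_\nu)\to(U,V)$ have product $UV$ and are not rescalings of $(U,V)$. After rescaling them by factors that tend to one, we may assume that $U_\nu$ and $U$ have the same column sums. Along a subsequence, the normalized differences $(U_\nu-U,V_\nu-V)$ converge to a pair $(\dot U,\dot V)\neq0$ with
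$$\dot UV+U\dot V=0,\qquad\one^\top\dot U=0.$$
Moreover, $\dot U$ is non-negative outside the support of $U$, and $\dot V$ is non-negative outside that of $V$. By \eqref{eq:stress},
$$0=\langle G,\dot UV+U\dot V\rangle=\langle X,\dot U\rangle+\langle Y,\dot V\rangle.$$
All terms of the two sums on the right are non-negative. Hence $\dot U$ and $\dot V$ vanish outside the supports of $U$ and $V$.

As the rectangles are disjoint, the entry $(k,i)\in S_h\times T_h$ of $\dot UV+U\dot V=0$ now reads $\dot U_{kh}+\dot V_{hi}=0$. So each column of $\dot U$ is constant on $S_h$. Its sum is zero, whence $\dot U=0$ and then $\dot V=0$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of part 2]
Let $n\leq n_-$. By Lemmas \ref{lem:trap} and \ref{lem:pad}, we need a rigid factorization of format $(a,n,a')$ with $a\leq m$, $a'\leq D-1$ and $|S_1|\geq2$.

If $D>\sigma$, then $n\leq\sigma\leq D-1$ and Lemma \ref{lem:sperner} provides one.

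Now let $D\leq\sigma$ and put $\mu=m/s$, so that $n\leq D\mu/400$. If $\mu<264$, then $n\leq2D/3\leq D-1\leq\sigma$, and Lemma \ref{lem:sperner} applies again.

If $\mu\geq264$, we apply Lemma \ref{lem:lattice} with
$$\tau=4s,\qquad q=\lfloor\mu/44\rfloor\geq6,\qquad K=\lfloor D/(4q)\rfloor.$$
We have $11\tau q=44sq\leq m$. Since $D\geq m\geq44q$, we have $K\geq11$, and so $K(4q-1)\leq D-1$. Next,
$$D\leq\binom ms\leq(\mathrm e\mu)^s\leq\big(120(q+1)\big)^s\leq q^{4s},$$
which gives $K\leq q^{\tau-1}$. Finally, $K\geq11$ and $q\geq6$ imply
$$Kq^2\geq\frac{11}{12}\cdot\frac D4\cdot q\geq\frac{11}{12}\cdot\frac D4\cdot\frac67\cdot\frac\mu{44}=\frac{D\mu}{224}\geq n.$$
This concludes the proof of Theorem \ref{thm:main}.
\end{proof}

\section*{Proof of Theorem \ref{thm:ordinary}}
\begin{proof}
Let $P=b(W)$ and $\Gamma=\nabla f(P)$. We repeatedly use that a point of $b^{-1}(P)$ close enough to a local minimum in this fiber is itself a local minimum.

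\emph{Case 1.} For $l=L-1,\dots,1$ in turn, replace $(W_{l+1},W_l)$ by $(W_{l+1}T^{-1},TW_l)$, where $T=(1-\epsilon_l)I+\epsilon_l\one\one^\top/n_l$. This preserves the product and the column sums, and it makes $W_l$ positive. For small $\epsilon_l>0$, the matrix $W_{l+1}$ remains positive. Hence the set $\mathcal O$ of local minima in $b^{-1}(P)$ with all weights positive is non-empty. It is open in the fiber.

Let $\bar\Gamma$ be obtained from $\Gamma$ by subtracting from each column its mean. For $W'\in\mathcal O$, put $U_l=W'_L\cdots W'_{l+1}$ and $V_l=W'_l\cdots W'_1$, with $U_L=I$ and $V_0=I$. For a zero-sum vector $\zeta\in\R^{n_l}$ and any small vector $y$, the perturbation $W'_l+\zeta y^\top$ is admissible. Since $U_l\zeta$ has zero sum, first-order optimality gives
\begin{equation}\label{eq:foc}
(U_l\zeta)^\top\bar\Gamma V_{l-1}^\top=0.
\end{equation}
We prove that $\bar\Gamma V_{l-1}^\top=0$ on all of $\mathcal O$, by downward induction on $l=L,\dots,1$. Fix $W'\in\mathcal O$. If $U_l$ maps the zero-sum vectors onto the zero-sum vectors of $\R^C$, the claim follows from \eqref{eq:foc}, because the columns of $\bar\Gamma V_{l-1}^\top$ have zero sum. This covers $l=L$.

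Otherwise, since $n_l\geq C$, there is a zero-sum vector $\zeta\neq0$ with $U_l\zeta=0$. For all small $y$, replacing $W'_l$ by $W'_l+\zeta y^\top$ gives another point of $\mathcal O$. Subtracting the induction hypothesis $\bar\Gamma V_l^\top=0$ at the two points yields $\bar\Gamma V_{l-1}^\top y\zeta^\top=0$, which proves the claim. For $l=1$ we get $\bar\Gamma=0$, so $P$ minimizes $f$ on $\cB$.

\emph{Case 2.} Let $g_i=\Gamma_{1i}-\Gamma_{2i}$. Consider any local minimum $W'\in b^{-1}(P)$, with $U_l$ and $V_l$ as above. For a neuron $v$ of layer $l$, put $u(v)=(U_l)_{1v}\in[0,1]$ and $\gamma(v)=(V_lg)_v$. Call $v$ \emph{unsatisfied} if $\gamma(v)>0$ and $u(v)>0$, or if $\gamma(v)<0$ and $u(v)<1$. Then $W'$ is an equilibrium exactly when no input is unsatisfied.

Moving the outgoing weights of $v$ towards a neuron $v'$ of the next layer changes the loss at rate $\gamma(v)(u(v')-u(v))$, which must be non-negative. Also, $u(v)$ is the average of $u$ over the next layer with respect to these weights. Hence a neuron with $\gamma>0$ feeds only minimizers of $u$ in the next layer, and a neuron with $\gamma<0$ feeds only maximizers.

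We show by downward induction on $l\leq L-1$ that no local minimum of the fiber has an unsatisfied neuron in layer $l$. For $l=L-1$, this holds because $u=(1,0)$ on the outputs. Suppose that $v$ is unsatisfied in layer $l<L-1$. There are two possibilities.
\begin{itemize}
\item $u$ is not constant on layer $l+1$. Then no neuron of that layer is fed both by a neuron with $\gamma>0$ and by one with $\gamma<0$. Any neuron fed by $v$ has the same value of $u$ and the same sign of $\gamma$ as $v$, so it is unsatisfied.
\item $u$ is constant on layer $l+1$. This constant equals every entry of the first row of $P$, so it lies in $(0,1)$. The outgoing weights of $v$ can be changed without leaving the fiber. As $n_{l+1}\geq2$ and $\gamma(v)\neq0$, an arbitrarily small change ensures that $\gamma$ does not vanish identically on layer $l+1$. This gives a local minimum with an unsatisfied neuron in that layer.
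\end{itemize}
Both contradict the induction hypothesis. Taking $l=0$ shows that $W$ is an equilibrium.

\emph{Case 3.} By Case 2 and symmetry, we may assume that the second row of $P$ is zero. For a power loss, this gives $\Gamma_{2i}=0$ and $\Gamma_{1i}\geq0$ for all $i$. Moving $W_L$ towards $e_2\one^\top$ changes the loss at rate $-\sum_i\Gamma_{1i}$, which must be non-negative. Hence $\Gamma=0$, and $W$ is an equilibrium.
\end{proof}

\end{document}
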